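# Limits of Residual-Based Backstepping PDE Design: Volterra and Fredholm Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The largest residual of the Backstepping Kernel equations that guarantees exponential stability in $\mathcal L^2$ is studied, for approximate Kernels that meet their boundary conditions exactly. For reaction-diffusion PDEs with unit diffusivity, reactivity bounded by $\Lambda$ and constant target damping $c\ge0$, the worst-case tolerance is found exactly when $c\le\Lambda$, and within a factor $3/2$ otherwise. For every fixed $\mathcal C^1$ reactivity it is asymptotic to $c\tanh(\pi/2)\approx0.917c$ as $c\to\infty$. For first-order hyperbolic PIDEs with non-strict feedback and coefficients of $\mathcal L^2$-norm at most $M$, the worst-case tolerance is $\exp(-(6M^2/\pi^2)^{1/3})$ up to powers of $M$. The corresponding test needs no inverse Kernel and also certifies invertibility. All upper bounds on the tolerance are proved by constructing destabilizing polynomial Kernels.

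## I. INTRODUCTION

Backstepping obtains boundary controllers for Partial Differential Equations (PDEs) from an integral transformation whose Kernel solves an auxiliary PDE [2]. Volterra transformations suffice for strict-feedback plants. Non-strict feedback calls for Fredholm transformations, which have been constructed under smallness conditions [3] and under exact controllability [4].

In practice the Kernel equations are solved only up to a residual. Ascencio, Astolfi and Parisini [1] minimize this residual over polynomial Kernels by Sum-of-Squares programming. Their method rests on two sufficient stability conditions, one for a parabolic PDE [1, Prop. 1] and one for a hyperbolic Partial Integro-Differential Equation (PIDE) [1, Prop. 5]. Both involve the inverse Kernels, which require further optimization problems, and the second presupposes that the transformation is invertible.

The same parabolic residuals arise with neural approximations. For $c=0$, Krstic, Bhan and Shi [5] give a threshold that depends only on the reactivity bound $\Lambda$ and is doubly exponentially small in $\Lambda$. Vazquez and Krstic [6] give exponentially small thresholds for a different quantity, the error in the gain, for strict-feedback plants. All of these conditions are sufficient only.

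This article determines how far such residual conditions can be improved.

1. For the parabolic plant with constant $c\ge0$ and $|\lambda|\le\Lambda$, the worst-case tolerance is given by an explicit formula, exact for $c\le\Lambda$ and accurate to a factor $3/2$ for $c>\Lambda$ (Proposition 1). For fixed $c/\Lambda<1$ it is exponentially small in $\sqrt\Lambda$. For fixed $c/\Lambda>1$ it grows linearly.
2. For a fixed reactivity and large $c$, every Kernel with residual below $0.91c$ stabilizes, and some Kernel with residual below $0.92c$ does not (Proposition 2). The condition of [1] admits only residuals of order $1/c$. The limiting worst-case decay rate is also found (Proposition 3).
3. For the hyperbolic plant, a residual test that uses only the size of the coefficients certifies stability and invertibility (Proposition 4). Its exponent is optimal, including the constant. Under a pointwise bound $M$, the logarithm of the reciprocal tolerance has order $M^{1/2}$ for strict feedback and $M^{2/3}$ for non-strict feedback (Proposition 5).

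The proofs replace Lyapunov estimates by a characteristic function that is affine in the residual. Several ingredients are classical. Frequency-wise multipliers for rank-one real uncertainty come from robust control [8]. The growth of Fredholm determinants and its relation to smoothness are studied in [9]. The additive splitting in Section IV is that of Wiener and Hopf. Spectral errors of approximate transmutation Kernels are estimated from their Goursat data in [7].

Section II collects the tools. Sections III and IV treat the parabolic and hyperbolic plants. Section V evaluates the bounds on the examples of [1], and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

Let $\Omega_L=\{0\le y\le x\le1\}$, $\Omega_U=\{0\le x\le y\le1\}$ and $\mathbb C_\pm=\{s:\pm\operatorname{Re}s\ge0\}$. The symbol $\|\cdot\|$ denotes the $\mathcal L^2$-norm on the interval or the square. Coefficients and Kernels are real. "Stable" means exponentially stable in $\mathcal L^2(0,1)$. Set
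$$S(z)=\frac{\sinh\sqrt z}{\sqrt z}=\prod_{n\ge1}\Big(1+\frac z{n^2\pi^2}\Big).$$

### B. Fredholm Determinants

Let $Z$ be a trace-class operator with singular values $\sigma_n(Z)$, and put $\Pi(Z)=\prod_n(1+\sigma_n(Z))$. The following facts are used [11], [12].

- **(F1)** The determinant $\det(I+Z)$ and the adjugate $\operatorname{adj}(I+Z)$ are entire functions of $Z$ in trace norm. Both are bounded by $\Pi(Z)$, and $(I+Z)\operatorname{adj}(I+Z)=\det(I+Z)I$. The determinant vanishes exactly when $I+Z$ has a nontrivial kernel. It equals $1$ if $Z$ has no nonzero eigenvalue.
- **(F2)** For a vector $v$ and a bounded functional $\ell$,
$$\det(I+Z+v\ell)=\det(I+Z)+\ell(\operatorname{adj}(I+Z)v),\qquad \operatorname{adj}(I+Z+v\ell)v=\operatorname{adj}(I+Z)v .$$
These matrix identities extend to trace class by continuity.
- **(F3)** For Hilbert–Schmidt factors, Horn's inequality gives
$$\Pi(Z_1Z_2)\le\prod_n\big(1+\sigma_n(Z_1)\sigma_n(Z_2)\big)\le e^{\|Z_1\|_{HS}\|Z_2\|_{HS}}.$$

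### C. Technical Results

Let $\phi''+\lambda\phi=s\phi$, $\phi(0)=0$, $\phi'(0)=1$. Let $E_n$ be the Dirichlet eigenvalues of $-d^2/dx^2-\lambda$ on $(0,x)$, and $e_n=(n\pi/x)^2$. Then [10, Ch. 2]
$$\phi(x)=x\prod_{n\ge1}\frac{s+E_n}{e_n},\qquad |E_n-e_n|\le\|\lambda\|_\infty. \tag{1}$$

Two further theorems are needed. By the Paley–Wiener theorem [13], an entire function bounded by $Ce^{|s|}$ and square integrable on the imaginary axis has the form $\int_{-1}^1m(t)e^{-st}dt$ with $m\in\mathcal L^2$. By the Gearhart–Prüss theorem [14], a Hilbert space semigroup is exponentially stable if the resolvent of its generator exists and is uniformly bounded on $\mathbb C_+$.

**Lemma 1.** If $z\ne0$ and $|\arg z|\le\pi/4$, then $z\coth z$ lies in the convex cone $\mathcal K=\{w\neq0:|w|\le\frac32\operatorname{Re}w\}$.

*Proof.* By symmetry, take $z=\alpha+i\beta$ with $0\le\beta\le\alpha$. Then
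$$\arg\coth z=-\arctan\frac{\sin2\beta}{\sinh2\alpha}\ge-\frac\pi4.$$
This argument can be positive only if $2\beta=\pi+t$ with $t>0$. In that case it is at most $t/\sinh(\pi+t)\le1/(e\sinh\pi)<0.04$. Hence $|\arg(z\coth z)|<\pi/4+0.04<\arccos(2/3)$. ∎

## III. PARABOLIC PDE AND VOLTERRA KERNELS

### A. Problem Setting

After a rescaling of time, the parabolic closed loop of [1] is
$$u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=\int_0^1N(1,y)u(y,t)\,dy, \tag{2}$$
where $\lambda\in\mathcal C^1[0,1]$. The target is $w_t=w_{xx}-cw$ with Dirichlet conditions. Throughout, $c\ge0$ is constant.

A Kernel $N\in\mathcal C^2(\Omega_L)$ is *admissible* if $N(x,0)=0$. Its residuals are
$$\delta_1=\lambda+c+2\frac d{dx}N(x,x),\qquad \delta_2=N_{xx}-N_{yy}-(\lambda(y)+c)N .$$
As in [1], they are measured by $\bar\delta=\|\delta_1\|_\infty+\|\delta_2\|_\infty$. The *tolerance* is
$$\rho_V(\lambda,c)=\inf\{\bar\delta:\ N\text{ is admissible and (2) is not stable}\}.$$

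For $s\in\mathbb C_+$, let $\phi_s$ be the function in (1). Put $\nu=\sqrt{s+c}$, $g_s(x)=\sinh(\nu(1-x))/\sinh\nu$, and
$$F(s)=\int_0^1\delta_1g_s\phi_s\,dx+\int_0^1\phi_s(y)\int_y^1g_s(x)\delta_2(x,y)\,dx\,dy. \tag{3}$$

**Lemma 2.**

(i) The eigenvalues of (2) in $\mathbb C_+$ are the solutions of $F(s)=1$. The loop is stable if and only if there are none.

(ii) Let $\delta\in\mathcal L^\infty$ be real, and suppose $\int_0^1\delta g_{s_0}\phi_{s_0}=1$ with $\operatorname{Re}s_0>0$. For every $\varepsilon>0$, some admissible polynomial Kernel with $\bar\delta<\|\delta\|_\infty+\varepsilon$ gives an eigenvalue within $\varepsilon$ of $s_0$.

(iii) $\rho_V(\lambda,c)\le\big(\int_0^1g_0|\phi_0|\big)^{-1}$.

*Proof.* (i) Let $\mathbb Tu=u-\int_0^xNu\,dy$ and $\mathbb Du=\delta_1u+\int_0^x\delta_2u\,dy$. For $u\in H^2$ with $u(0)=0$, integration by parts gives
$$\mathbb T(u''+\lambda u)=(\mathbb Tu)''-c\,\mathbb Tu+\mathbb Du.$$
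The Volterra operator $\mathbb T$ is invertible on $\mathcal L^2$ and on $H^2$. Thus the generator of (2) is similar to a bounded perturbation of the Dirichlet Laplacian. It has compact resolvent and generates an analytic semigroup, so its eigenvalues decide stability.

The function $\psi=\mathbb T\phi_s$ satisfies $\nu^2\psi-\psi''=\mathbb D\phi_s$, $\psi(0)=0$ and $\psi'(0)=1$. Multiplying by $g_s$ and integrating gives
$$\psi(1)=S(s+c)\,(1-F(s)).$$
Now $s$ is an eigenvalue exactly when $\psi(1)=0$, and $S$ has no zero in $\mathbb C_+$.

(ii) Approximate $\delta$ in $\mathcal L^1$ by $\delta_1\in\mathcal C^1$ with $\|\delta_1\|_\infty\le\|\delta\|_\infty$. Put $n(x)=\frac12\int_0^x(\delta_1-\lambda-c)$. Successive approximations [2] give a $\mathcal C^2$ solution of
$$G(\xi,\eta)=n(\tfrac\xi2)-n(\tfrac\eta2)+\frac14\int_\eta^\xi\!\int_0^\eta\big(\lambda(\tfrac{\xi'-\eta'}2)+c\big)G(\xi',\eta')\,d\eta'd\xi'.$$
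Then $N(x,y)=G(x+y,x-y)$ is admissible, with residuals $\delta_1$ and $0$. Approximate $N$ in $\mathcal C^2$ by a polynomial, and subtract the trace of that polynomial on $y=0$.

The resulting functions (3) converge locally uniformly to $\int\delta g_s\phi_s$. This limit is not identically $1$, since it tends to $0$ as $s\to+\infty$. Hurwitz's theorem gives the claim.

(iii) Apply (ii) with real $s_0>0$ and $\delta=\operatorname{sign}\phi_{s_0}/\int g_{s_0}|\phi_{s_0}|$. Then let $s_0\downarrow0$. ∎

### B. Worst-Case Tolerance

**Proposition 1.** For $\Lambda,c\ge0$, let $\rho_V^*=\inf\{\rho_V(\lambda,c):\|\lambda\|_\infty\le\Lambda\}$ and
$$R(\Lambda,c)=\frac{(c-\Lambda)\,S(c)}{S(c)-S(\Lambda)},$$
extended by continuity to $c=\Lambda$. Then $\rho_V^*=R$ if $c\le\Lambda$, and $\frac23R\le\rho_V^*\le R$ if $c>\Lambda$.

*Proof.* Let $\mu=\sqrt{s+\Lambda}$ and $\bar\phi_s=\sinh(\mu x)/\mu$. This is the function $\phi_s$ for $\lambda\equiv-\Lambda$. The Wronskian $W=g_s\bar\phi_s'-g_s'\bar\phi_s$ satisfies
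$$W'=(\Lambda-c)g_s\bar\phi_s,\qquad W(0)=1,\qquad W(1)=\frac{S(s+\Lambda)}{S(s+c)}. \tag{4}$$
Put $J(s)=\int_0^1|g_s\bar\phi_s|$. By (4), $J(0)=1/R$. Lemma 2(iii) with $\lambda\equiv-\Lambda$ therefore gives $\rho_V^*\le R$.

For the lower bounds, let $\|\lambda\|_\infty\le\Lambda$ and $s\in\mathbb C_+$. In (1) one has $|s+E_n|\le|s+e_n+\Lambda|$, so $|\phi_s|\le|\bar\phi_s|$. Moreover, $|g_s|$ is nonincreasing. Indeed, $|\sinh\nu t|^2=\sinh^2(t\operatorname{Re}\nu)+\sin^2(t\operatorname{Im}\nu)$ and $|\operatorname{Im}\nu|\le\operatorname{Re}\nu$. Hence (3) yields
$$|F(s)|\le\bar\delta\,J(s).$$

It remains to bound $J$. For $A\ge B\ge0$, $e_n>0$ and $s\in\mathbb C_+$,
$$\Big|\frac{s+A+e_n}{s+B+e_n}\Big|\le1+\frac{A-B}{B+e_n}=\frac{A+e_n}{B+e_n}. \tag{5}$$

Suppose $c\le\Lambda$. The eigenfunction expansion of the Green function $g_s(x)\sinh(\nu x)/\nu$, together with (1), gives
$$g_s(x)\bar\phi_s(x)=\Big(\sum_{n\ge1}\frac{2\sin^2n\pi x}{s+c+n^2\pi^2}\Big)\prod_{n\ge1}\frac{s+\Lambda+e_n}{s+c+e_n}.$$
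Both factors have their largest modulus at $s=0$, the second by (5). Thus $J(s)\le1/R$.

Suppose $c>\Lambda$. On $(0,1)$,
$$-\frac{W'}W=\frac{c-\Lambda}{\mu\coth\mu x+\nu\coth\nu(1-x)}\in\mathcal K$$
by Lemma 1, where the first term of the denominator is $1/x$ if $\mu=0$. Therefore $|W'|\le-\frac32|W|'$. By (4) and (5),
$$(c-\Lambda)J(s)\le\tfrac32\big(1-|W(1)|\big)\le\tfrac32\big(1-S(\Lambda)/S(c)\big).$$
Thus $J(s)\le3/(2R)$. In both cases Lemma 2(i) completes the proof. ∎

In particular, the exact threshold in the setting $c=0$ of [5] is $\Lambda^{3/2}/(\sinh\sqrt\Lambda-\sqrt\Lambda)$.

**Remark 1.** Exponentially small tolerances also occur with positive reactivity. Let $\lambda$ be periodic, equal to $\Lambda/16$ on a layer of length $2\pi/\sqrt\Lambda$ and then to $\Lambda$ on a layer of length $\pi/(2\sqrt\Lambda)$. Over one period, $(\phi_0,\phi_0')=(0,1)$ becomes $(0,-4)$. Hence
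$$\int_0^1(1-x)|\phi_0|\,dx\ge C\Lambda^{-3/2}\,4^{2\sqrt\Lambda/(5\pi)}$$
for large $\Lambda$, with $C>0$ absolute. Also $g_0\ge(1-x)e^{-\sqrt c}$. Approximate $\lambda$ in $\mathcal L^1$ by a polynomial with values in $[\Lambda/16,\Lambda]$. Since $2\log4/(5\pi)>1/6$, Lemma 2(iii) gives $\rho_V\le\exp(\sqrt c-\sqrt\Lambda/6)$ for large $\Lambda$.

### C. Tolerance under Large Damping

The Kernel $N=0$ has $\bar\delta=\|\lambda+c\|_\infty$. The next result shows that, under large damping, an explicit fraction of this trivial residual can be left uncorrected.

**Proposition 2.** Fix $\gamma\ge0$ and put $p=(1+\gamma)c$. Let $c\to\infty$, with $\lambda$ allowed to depend on $c$ subject to $\|\lambda-\gamma c\|_\infty=o(c)$. Then
$$\frac{\rho_V(\lambda,c)}p\longrightarrow\tau_\gamma:=\tanh\Big(\frac\pi2\min\{1,\gamma^{-1/2}\}\Big).$$
Moreover, for each $\tau>\tanh(\pi/2)$ there is $\eta>0$ such that, for large $c$, some admissible polynomial Kernel with $\bar\delta\le\tau p$ gives an eigenvalue of real part at least $\eta c^2$.

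*Proof.* By conjugation it suffices to take $s$ in the closed first quadrant. Constants $C$ below depend only on $\gamma$.

*Step 1: reduction to two exponentials.* Take $\nu=\sqrt{s+c}$ and $\mu=\sqrt{s-\gamma c}$ in the closed first quadrant. Put $a=\nu-\mu$ and $b=\nu+\mu$. Then $ab=p$, so $\theta:=\arg b=-\arg a\in[0,\pi/2)$. Furthermore,
$$(|a|^2+|b|^2)\cos2\theta=4\operatorname{Re}s+2(1-\gamma)c,\qquad|a|^2+|b|^2\ge2p.$$
It follows that $\cos2\theta\ge\min\{0,\frac{1-\gamma}{1+\gamma}\}$, that is,
$$\cot\theta\ge\min\{1,\gamma^{-1/2}\}. \tag{6}$$

Define
$$q(x)=e^{-\nu x}\frac{\sinh\mu x}\mu=\frac{e^{-ax}-e^{-bx}}{b-a}=\int_0^xe^{-a(x-y)}e^{-by}dy .$$
The convolution form gives
$$\|q\|_{\mathcal L^1(0,\infty)}\le\frac1{p\cos^2\theta}\le\frac Cc,\qquad x|q(x)|\le\frac2{e\,p\cos^2\theta}\le\frac Cc. \tag{7}$$
For the second bound, write $x=(x-y)+y$ and use $te^{-At}\le1/(eA)$.

By variation of constants, $v=e^{-\nu x}\phi_s$ satisfies $v=q-q*((\lambda-\gamma c)v)$ on $[0,1]$. Thus $\|v-q\|_{\mathcal L^1(0,1)}=o(1/c)$.

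With $\alpha=\operatorname{Re}\nu\ge\sqrt c\ge1$, one has $|g_se^{\nu x}-1|\le3e^{-2\alpha(1-x)}$. The two bounds in (7), used on $[0,\frac12]$ and $[\frac12,1]$ respectively, give $\int_0^1|q|e^{-2\alpha(1-x)}dx\le Cc^{-3/2}$. Consequently,
$$\|g_s\phi_s-q\|_{\mathcal L^1(0,1)}=o(1/c)\quad\text{uniformly in }s. \tag{8}$$
Finally, $\int_y^1|g_s|\le4e^{-\alpha y}/\alpha$. The second term of (3) is therefore at most $C\|\delta_2\|_\infty c^{-3/2}$.

*Step 2: lower bound.* Fix $\tau<\tau_\gamma$. Suppose that $\bar\delta\le\tau p$ and $F(s)=1$ along a sequence $c\to\infty$. By Step 1,
$$I:=\int_0^1\delta_1q\,dx=1+o(1).$$
By (7), $|I|\le\tau/\cos^2\theta$. Since $\tau<1$, $\sin\theta$ stays bounded away from zero.

Use the multiplier $\zeta=1/a-1/b$. It satisfies
$$\zeta q=\frac{e^{-ax}-e^{-bx}}p,\qquad\operatorname{Im}\zeta=\Big(\frac1{|a|}+\frac1{|b|}\Big)\sin\theta\ge|\zeta|\sin\theta.$$
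Summing over half-periods gives
$$\int_0^\infty|\operatorname{Im}e^{-ax}|\,dx=\frac{\sin\theta}{|a|}\coth\Big(\frac\pi2\cot\theta\Big), \tag{9}$$
and likewise for $b$. Since $\delta_1$ is real, (6) and (9) imply
$$(1+o(1))\operatorname{Im}\zeta=\operatorname{Im}(\zeta I)\le\tau\coth\Big(\frac\pi2\cot\theta\Big)\operatorname{Im}\zeta\le\frac\tau{\tau_\gamma}\operatorname{Im}\zeta.$$
This is a contradiction. Hence $\liminf\rho_V/p\ge\tau_\gamma$.

*Step 3: upper bound for $\gamma\ge1$.* At $s=0$, $q=e^{-\sqrt cx}\sin(\sqrt{\gamma c}\,x)/\sqrt{\gamma c}$. By (8) and (9), $p\int_0^1g_0|\phi_0|\to1/\tau_\gamma$. Apply Lemma 2(iii).

*Step 4: high-frequency instability for every $\gamma$.* Fix $\tanh(\pi/2)<\tau<1$ and an even integer $m$. Take
$$\delta(x)=\tau p\,\operatorname{sign}\sin(m\pi x),\qquad s=\Big(\frac p{2z}\Big)^2,\qquad-\frac\pi4<\arg z<0.$$
As $c\to\infty$, locally uniformly in $z$, one has $a\to z$ and $\operatorname{Re}b\to\infty$. Hence $pq\to ze^{-zx}$ in $\mathcal L^1(0,1)$. By (8),
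$$\int_0^1\delta g_s\phi_s\,dx\longrightarrow\tau(1-e^{-z})\tanh\frac z{2m}. \tag{10}$$

The equation $\tau\tanh\xi=1$ has the root $\xi_0=\operatorname{artanh}\tau-i\pi/2$. This root satisfies $-\pi/4<\arg\xi_0<0$, because $\operatorname{artanh}\tau>\pi/2$. Put $z=2m\xi$. By Hurwitz's theorem, for a sufficiently large fixed $m$, the right side of (10) equals $1$ at a point of the sector.

By Hurwitz's theorem again, for large $c$ the left side equals $1$ at a nearby point. There $\operatorname{Re}s$ is at least a positive constant times $c^2$. Lemma 2(ii) now proves the last assertion, since $\tau$ may be taken arbitrarily close to $\tanh(\pi/2)$. It also supplies the upper bound for $\gamma\le1$. ∎

For comparison, the condition of [1, Prop. 1] implies $\bar\delta\le4/(\sigma+\frac12)$, where $\sigma\ge0$ bounds the negative part of the inverse Kernel. The direct and inverse Kernels agree on the diagonal, so
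$$\sigma\ge-N(1,1)=\tfrac12\int_0^1(\lambda+c-\delta_1)\,dx.$$
For fixed $\lambda$, that condition therefore requires $\bar\delta=O(1/c)$.

**Proposition 3.** Fix $\lambda\in\mathcal C^1[0,1]$ and $0<\tau<\tanh(\pi/2)$. Let $\alpha(c)$ be the infimum of the decay rate of (2), defined as minus the spectral abscissa, over admissible Kernels with $\bar\delta\le\tau c$. Then
$$\lim_{c\to\infty}\frac{\alpha(c)}c=\frac1{1+\big(\frac2\pi\operatorname{artanh}\tau\big)^2}.$$

*Proof.* For $0\le\beta<1$, replace $(\lambda,c)$ by $(\lambda+\beta c,(1-\beta)c)$. The residuals of every Kernel are unchanged, and the closed-loop spectrum moves right by $\beta c$. Proposition 2 applies with $\gamma=\beta/(1-\beta)$, and its normalizing factor $p$ equals the original $c$.

Hence, for large $c$, all the decay rates exceed $\beta c$ if $\tau<\tau_\gamma$, and some rate is at most $\beta c$ if $\tau>\tau_\gamma$. The stated limit is the unique $\beta$ for which $\tau_\gamma=\tau$. ∎

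Thus the worst-case loss of decay rate is asymptotically quadratic in a small relative residual. It approaches one half as $\tau\uparrow\tanh(\pi/2)$. Beyond that value, growth rates of order $c^2$ appear.

## IV. HYPERBOLIC PIDE AND FREDHOLM KERNELS

### A. Problem Setting

Let $f$ be continuous. Let $h$ equal a continuous function $h_1$ on $\Omega_L$ and a continuous function $h_2$ on $\Omega_U$. The hyperbolic closed loop of [1] is
$$u_t=\mathcal Au:=u_x+f(x)u(0,t)+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(1,t)=\ell(u):=\int_0^1P(1,y)u(y,t)\,dy. \tag{11}$$
Strict feedback means $h_2=0$.

Let $K$ equal $P\in\mathcal C^1(\Omega_L)$ and $Q\in\mathcal C^1(\Omega_U)$ on the two triangles. It is *admissible* if it meets the conditions imposed exactly in [1]:
$$Q(x,1)=0,\qquad P(x,0)=\int_0^1K(x,y)f(y)\,dy-f(x).$$
Its residual is
$$\delta=h+K_x+K_y-K\circ h,\qquad(K\circ h)(x,y)=\int_0^1K(x,z)h(z,y)\,dz.$$

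Write $\mathbb Tu=u-\int_0^1Ku\,dy$ and $\mathbb Du=\int_0^1\delta u\,dy$. Integration by parts gives
$$\mathbb T\mathcal Au=(\mathbb Tu)'+\mathbb Du,\qquad u\in H^1. \tag{12}$$

The tolerance $\rho_F(f,h)$ is the infimum of $\|\delta\|$ over admissible Kernels for which (11) is not stable. The measure $\sqrt{\Delta_1}+\sqrt{\Delta_2}$ used in [1] lies between $\|\delta\|$ and $\sqrt2\|\delta\|$. Neither solvability of the Kernel-PIDE $\delta=0$ nor invertibility of $\mathbb T$ is assumed.

### B. The Characteristic Function

Put $U_sv(x)=\int_x^1e^{s(x-y)}v(y)\,dy$. Using the space $\mathcal L^2\oplus\mathbb C$, define
$$\mathbb H(v,z)=fz+\int_0^1h(\cdot,y)v(y)\,dy,\qquad\mathbf e_s=(e^{sx},1),$$
$$\mathbb U_sv=\big(U_sv,(U_sv)(0)\big),\qquad\mathbb V_sv=\Big(\int_0^xe^{s(x-y)}v(y)\,dy,\ 0\Big).$$
Then $\|\mathbb H\|_{HS}^2=\|f\|^2+\|h\|^2$, and $\mathbb U_s+\mathbb V_s$ has range spanned by $\mathbf e_s$. By (F2),
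$$\Phi_s:=e^{-s}\operatorname{adj}(I-\mathbb U_s\mathbb H)\mathbf e_s=e^{-s}\operatorname{adj}(I+\mathbb V_s\mathbb H)\mathbf e_s. \tag{13}$$

In this section $\phi_s$ denotes the first component of $\Phi_s$. Set
$$d(s)=\det(I-\mathbb U_s\mathbb H),\qquad B_0=\sup_{\omega\in\mathbb R}\|\phi_{i\omega}\|.$$

**Lemma 3.** Suppose $\|f\|^2+\|h\|^2\le M^2$ with $M>0$.

(i) $\Phi_s=(\phi_s,\phi_s(0))$, $\mathcal A\phi_s=s\phi_s$ and $\phi_s(1)=d(s)$.

(ii) $\Phi_s$ and $d(s)$ are entire and bounded on $\mathbb C_+$, and $e^s\Phi_s$ is bounded on $\mathbb C_-$.

(iii) For real $r\ge\max\{1,M^2\}$, $\|\Phi_r\|\le e$. As $r\to+\infty$, $\Phi_r\to0$ and $d(r)\to1$.

(iv) $B_0\le B(M):=\sqrt2\,(1+2M)\exp\big((6M^2/\pi^2)^{1/3}\big)$.

*Proof.* By (F1), $\Phi_s=d(s)e^{-s}\mathbf e_s+\mathbb U_s\mathbb H\Phi_s$, which gives (i).

The Hilbert–Schmidt norms of $\mathbb U_s$ on $\mathbb C_+$ and of $\mathbb V_s$ on $\mathbb C_-$ are at most $2$. Thus (ii) follows from (13), (F1) and (F3). Part (iii) follows in the same way from $\|\mathbb U_r\|_{HS}^2\le1/r$ and $\|e^{-r}\mathbf e_r\|^2\le1/(2r)+e^{-2r}$.

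For (iv), multiplication by $e^{i\omega x}$ shows that $\mathbb U_{i\omega}$ and $\mathbb U_0$ have the same singular values. One has $\mathbb U_0\cos j\pi x=(-\sin(j\pi x)/(j\pi),0)$ for $j\ge1$. The min-max principle therefore gives $\sigma_{n+1}(\mathbb U_0)\le1/(n\pi)$. Also $\sigma_1(\mathbb U_0)\le2$.

Let $\kappa=(3\pi M^2/4)^{1/3}$, and define the decreasing function $y(t)>0$ by $y(y+\pi t)=\kappa^2$. Then $t=(\kappa^2-y^2)/(\pi y)$ and $1+y/(\pi t)=(1-y^2/\kappa^2)^{-1}$. Integration by parts gives
$$\int_0^\infty y^2\,dt=\frac{4\kappa^3}{3\pi}=M^2,\qquad\int_0^\infty\log\Big(1+\frac y{\pi t}\Big)dt=\frac{2\kappa}\pi=\Big(\frac{6M^2}{\pi^2}\Big)^{1/3}. \tag{14}$$

The function
$$\Gamma(t)=\max_{z\ge0}\Big[\log\Big(1+\frac z{\pi t}\Big)-\frac{z^2}{2\kappa^2}\Big]$$
is nonnegative and decreasing, and the maximum is attained at $z=y(t)$. Hence
$$\sum_{n\ge1}\log\Big(1+\frac{\sigma_{n+1}(\mathbb H)}{n\pi}\Big)\le\frac{M^2}{2\kappa^2}+\int_0^\infty\Gamma\,dt=\frac{2\kappa}\pi.$$
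By (F3), $\Pi(\mathbb U_{i\omega}\mathbb H)\le(1+2M)e^{2\kappa/\pi}$. Since $\|\mathbf e_{i\omega}\|=\sqrt2$, (iv) follows. ∎

For an admissible Kernel, define
$$\chi(s)=d(s)-\ell(\phi_s),\qquad E(s)=\int_0^1e^{s(1-x)}(\mathbb D\phi_s)(x)\,dx.$$

**Lemma 4.**

(i) Every zero of $\chi$ is an eigenvalue of (11). If $\inf_{\mathbb C_+}|\chi|>0$, then (11) is stable.

(ii) Suppose $E=E_++E_-$, where $E_\pm$ is entire and bounded on $\mathbb C_\pm$, and $E_+(r)\to0$ as $r\to+\infty$. Then $\chi=1-E_+$.

*Proof.* (i) Let $A$ be the restriction of $\mathcal A$ to $\{u\in H^1:u(1)=\ell(u)\}$. The equation $(s-A)u=v$ is equivalent to
$$(I-Z_s)(u,u(0))=\mathbb U_sv,\qquad Z_s=\mathbb U_s\mathbb H+e^{-s}\mathbf e_s\ell,$$
where $\ell$ acts on the first component. Every solution of this equation in $\mathcal L^2\oplus\mathbb C$ has the form $(u,u(0))$.

By (F2), $\det(I-Z_s)=\chi(s)$, which proves the first assertion. The trace norm of $Z_s$ is bounded on $\mathbb C_+$. If $|\chi|$ is bounded below there, (F1) gives a uniform resolvent bound. Finally,
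$$\operatorname{Re}\langle Au,u\rangle\le\tfrac12|\ell(u)|^2-\tfrac12|u(0)|^2+|u(0)|\,\|f\|\,\|u\|+\|h\|\,\|u\|^2\le C\|u\|^2.$$
Thus $A$ generates a semigroup by the Lumer–Phillips theorem [14], and the Gearhart–Prüss theorem gives stability.

(ii) By (12), $\psi_s=\mathbb T\phi_s$ satisfies $s\psi_s-\psi_s'=\mathbb D\phi_s$ and $\psi_s(1)=\chi(s)$. Therefore
$$\mathbb T\phi_s=\chi(s)e^{s(x-1)}+U_s\mathbb D\phi_s. \tag{15}$$
Evaluation at $x=0$ gives
$$\chi+E_+=e^s\phi_s(0)-\int_0^1Q(0,y)e^s\phi_s(y)\,dy-E_-.$$
By Lemma 3(ii), the left side is bounded on $\mathbb C_+$ and the right side on $\mathbb C_-$. Liouville's theorem makes both constant. By Lemma 3(iii), the constant is $1$. ∎

### C. A Residual Test without Inverse Kernels

**Proposition 4.** Suppose $\|f\|^2+\|h\|^2\le M^2$ with $M>0$, and let $K$ be admissible. If $B_0\|\delta\|<1$, then (11) is stable. If $B_0\|\delta\|<\frac12$, then $\mathbb T$ is also boundedly invertible on $\mathcal L^2$. In particular, both conclusions hold whenever
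$$\|\delta\|<\frac{\exp\big(-(6M^2/\pi^2)^{1/3}\big)}{2\sqrt2\,(1+2M)}. \tag{16}$$

*Proof.* Put $\eta=B_0\|\delta\|$. The Cauchy–Schwarz inequality in $y$ and Plancherel's identity in $x$ give
$$\frac1{2\pi}\int_{\mathbb R}|E(i\omega)|^2d\omega\le\frac{B_0^2}{2\pi}\int_{\mathbb R}\int_0^1\Big|\int_0^1e^{-i\omega x}\delta(x,y)\,dx\Big|^2dy\,d\omega=\eta^2.$$
By Lemma 3(ii), $|E(s)|\le Ce^{|s|}$. The Paley–Wiener theorem gives $E(s)=\int_{-1}^1m(t)e^{-st}dt$ with $\|m\|\le\eta$.

Apply Lemma 4(ii) with $E_+=\int_0^1m(t)e^{-st}dt$. It follows that $|\chi-1|\le\eta$ on $\mathbb C_+$. For $\eta<1$, Lemma 4(i) gives stability.

Suppose now that $\eta<1$ and $\mathbb T$ is not invertible. By the Fredholm alternative, there is $z$ with $\|z\|=1$ and $\int z\,\mathbb Tu=0$ for every $u$. From (15),
$$\chi(s)\int_0^1z(x)e^{s(x-1)}dx=-\int_0^1\phi_s(y)\int_0^1e^{-st}G(t,y)\,dt\,dy,$$
where $G(t,y)=\int_0^{1-t}z(x)\delta(x+t,y)\,dx$. By Cauchy–Schwarz, $\|G\|\le\|\delta\|$.

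Take $\mathcal L^2$-norms on the imaginary axis and use Plancherel's identity on both sides. This gives $1-\eta\le\eta$, so $\eta\ge\frac12$. Condition (16) follows from Lemma 3(iv). ∎

### D. Destabilizing Polynomial Kernels

The next lemma converts a large open-loop determinant into a small destabilizing residual.

**Lemma 5.** Let $f=0$, and let $h_1,h_2$ be polynomials with $\|h\|\le M$, where $M\ge1$. Suppose $D:=|d(0)|>11M$. Then, for some $t\in(0,1)$, the plant $(0,th)$ has a solvable Kernel-PIDE and an admissible polynomial pair $(P,Q)$ such that
$$\|\delta\|<6M^2/D$$
and (11) has a positive real eigenvalue.

*Proof.* *Step 1: prescribing the residual.* Define
$$\mathcal IG(x,y)=\begin{cases}\displaystyle\int_{x-y}^xG(\xi,\xi-x+y)\,d\xi&\text{on }\Omega_L,\\[2mm]\displaystyle-\int_x^{1+x-y}G(\xi,\xi-x+y)\,d\xi&\text{on }\Omega_U.\end{cases}$$
A Kernel is admissible for $(0,th)$ with residual $\delta$ exactly when it is $\mathcal C^1$ on each triangle and
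$$K=\mathcal I(\delta-th+tK\circ h). \tag{17}$$

If $G$ and $G_y$ are continuous on each triangle, then $\mathcal IG$ is $\mathcal C^1$ on each. Moreover,
$$\partial_y(K\circ h)=K\circ h_y+K(x,y)\,(h_2-h_1)(y,y).$$
Thus $K\mapsto\mathcal I(K\circ h)$ maps $\mathcal C(\Omega_L)\times\mathcal C(\Omega_U)$ boundedly into $\mathcal C^1(\Omega_L)\times\mathcal C^1(\Omega_U)$. It is therefore compact. For all but finitely many $t\in[0,1]$, equation (17) has a $\mathcal C^1$ solution for every $\delta\in\mathcal C^1$, including $\delta=0$.

Choose such a $t$ so close to $1$ that the plant $(0,th)$ has $|d(0)|>\max\{11M,0.95D\}$. From now on, all quantities refer to this plant.

*Step 2: choosing the residual.* The function $\phi_0$ is real and $\mathcal C^1$, with $\|\phi_0'\|\le M\|\phi_0\|$. Hence $|d(0)|=|\phi_0(1)|\le2M\|\phi_0\|$. In particular, $\|\phi_0\|>2e$. Put
$$r=M^2,\qquad\eta=\frac{4r}{\|\phi_0\|},\qquad\delta(x,y)=\eta\,e^{-r(1-x)}\frac{\phi_0(y)}{\|\phi_0\|},\qquad k(s)=\frac1{\|\phi_0\|}\int_0^1\phi_0\phi_s\,dy.$$
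Then
$$\|\delta\|\le\frac\eta{\sqrt{2r}}\le\frac{4\sqrt2\,M^2}{|d(0)|}<\frac{6M^2}D,$$
and
$$E(s)=\eta\,k(s)\frac{e^{s-r}-1}{s-r}=-\eta\frac{k(s)-k(r)}{s-r}+\eta\frac{e^{s-r}k(s)-k(r)}{s-r}.$$
By Lemma 3(ii), the last two terms qualify as $E_+$ and $E_-$. Since $k(0)=\|\phi_0\|$ and $|k(r)|\le e$, Lemma 4(ii) gives
$$\chi(0)=1-\frac\eta r\big(k(0)-k(r)\big)\le-1.$$

*Step 3: passing to polynomials.* Approximate $P$ and $Q$ in $\mathcal C^1$ by polynomials, and subtract their traces on $y=0$ and $y=1$, respectively. The inequalities $\|\delta\|<6M^2/D$ and $\chi(0)<0$ persist. On the positive axis, $\chi$ is real and tends to $1$. It therefore has a positive zero, which is an eigenvalue by Lemma 4(i). ∎

**Proposition 5.** Let $\rho_2(M)$ be the infimum of $\rho_F(f,h)$ over $\|f\|^2+\|h\|^2\le M^2$. Let $\rho_\infty(M)$ be the infimum over $|f|,|h|\le M$, and let $\rho_\infty^{\rm sf}(M)$ be the latter infimum with $h_2=0$. For large $M$:

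(a) $\ \log\dfrac1{\rho_2(M)}=\Big(\dfrac{6M^2}{\pi^2}\Big)^{1/3}+O(\log M)$;

(b) $\ \dfrac{M^{2/3}}{15}\le\log\dfrac1{\rho_\infty(M)}\le1.1\,M^{2/3}$;

(c) $\ \log\dfrac1{\rho_\infty^{\rm sf}(M)}=\sqrt M+O(\log M)$.

The same estimates hold if the coefficients and Kernels are restricted to polynomials on each triangle, and the plants to those with a solvable Kernel-PIDE.

*Proof.* The lower bounds on the tolerance in (a) and (b) follow from Proposition 4 and Lemma 3(iv). For (b), use the $\mathcal L^2$ bound $\sqrt2M$ and $(12/\pi^2)^{1/3}<1.1$.

For the upper bounds, take $f=0$. Then $d(0)=\det(I-U_0H)$, where $H$ is the integral operator with kernel $h$. This determinant is continuous in $h\in\mathcal L^2$. Any $h$ in either ball of (a) or (b) is an $\mathcal L^2$-limit of polynomials in the same ball. By Lemma 5, it suffices to exhibit kernels $h$ with large determinant.

(a) Let $\omega_n=(n-\frac12)\pi$. With the function $y(\cdot)$ from (14), set
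$$h(x,z)=-2\sum_{n\ge1}y(n)\sin(\omega_nx)\cos(\omega_nz).$$
Then $\|h\|^2=\sum y(n)^2<M^2$. The orthogonal basis $\{\cos\omega_nx\}$ diagonalizes $U_0H$, with eigenvalues $-y(n)/\omega_n$. Using (14) and $y\le\kappa$,
$$\log d(0)\ge\int_1^\infty\log\Big(1+\frac{y(t)}{\pi t}\Big)dt\ge\frac{2\kappa}\pi-\log(1+\kappa)-1.$$

(b) Let $n$ be the largest power of $2$ not exceeding $M^{2/3}/4$. Let $\mathcal H$ be Sylvester's Hadamard matrix of order $n$. Its entries are $\pm1$, and its eigenvalues are $\pm\sqrt n$, each with multiplicity $n/2$.

Divide $[0,1]$ into $n$ equal cells $C_i$. Let $\alpha_i$ equal $-1$ on the left half of $C_i$, $1$ on the right half, and $0$ elsewhere. Set
$$h(x,z)=M\sum_{i,j}\mathcal H_{ij}\,\alpha_i(x)\mathbf 1_{C_j}(z),$$
so that $|h|\le M$. The function $U_0\alpha_i$ is supported in $C_i$ and has integral $1/(4n^2)$. Hence
$$|d(0)|=\Big|\det\Big(I_n-\frac M{4n^2}\mathcal H\Big)\Big|=\Big|1-\frac{M^2}{16n^3}\Big|^{n/2}\ge3^{n/2}\ge3^{M^{2/3}/16}.$$
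Since $(\log3)/16>1/15$, the bound follows.

(c) If $h_2=0$, the Volterra structure shows that $\mathbb V_s\mathbb H$ has no nonzero eigenvalue. By (13) and (F1), $e^s\phi_s(0)=1$. For imaginary $s$, the equation $\mathcal A\phi_s=s\phi_s$ then gives
$$|\phi_s(x)|\le1+Mx+M\int_0^x(x-z)|\phi_s(z)|\,dz.$$
Comparison with the corresponding equality gives $|\phi_s(x)|\le\cosh\sqrt Mx+\sqrt M\sinh\sqrt Mx$. Thus $B_0\le(1+\sqrt M)e^{\sqrt M}$, and Proposition 4 gives the lower bound on the tolerance.

For $f=0$, $h_1=-M$ and $h_2=0$, one has $\phi_0=\cosh\sqrt Mx$ and $d(0)=\cosh\sqrt M$. Lemma 5 gives the upper bound. ∎

## V. NUMERICAL VALUES

The figures below are direct evaluations of the preceding bounds.

### A. Parabolic Example

The first example of [1] has $\lambda=20$ and $c=0$. With the inverse-Kernel data $\sigma=10$ and $m_{0,0}=4.19$ reported there, the best margin in [1, Prop. 1] is about $0.071$. Proposition 1 and Lemma 2(iii) give
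$$2.27<\rho_V(20,0)<14.6.$$
For the same plant with $c=100$, Proposition 1 certifies every admissible Kernel with $\bar\delta\le53$. The condition of [1] requires $\bar\delta<0.072$.

### B. Hyperbolic Example

The coefficients in the second example of [1] satisfy $|f|\le2.26$ and $|h|\le1.06$, so $M=2.5$ may be used. Condition (16) then certifies stability and invertibility for every admissible Kernel with $\|\delta\|\le0.012$. The residual reported in [1] is below $2\cdot10^{-9}$. The semidefinite program for the inverse Kernels is therefore unnecessary for either conclusion.

## VI. CONCLUSIONS

Both residual conditions of [1] can be replaced by tests that use only coefficient bounds, and destabilizing polynomial Kernels show how far such tests can go. For the parabolic plant with constant target damping, the worst-case tolerance changes from exponentially small to linear as the damping passes the reactivity bound. For a fixed plant, the limiting relative tolerance is $\tanh(\pi/2)$. For the hyperbolic plant, the sharp worst-case exponent over the $\mathcal L^2$ ball is $(6M^2/\pi^2)^{1/3}$. Under pointwise bounds, non-strict feedback raises the exponent from order $M^{1/2}$ to order $M^{2/3}$.

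Two constants remain undetermined: the factor between $2/3$ and $1$ in Proposition 1 for general $c>\Lambda$, and the constant in Proposition 5(b). Spatially varying target damping has not been treated.
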